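# Predicting the Labels of an Unknown Graph in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the exploration/prediction model of Cesa-Bianchi, Gentile and Vitale, a learner uncovers an unknown graph one vertex at a time and predicts each new label. Their algorithm makes at most as many mistakes as the merging degree of the labeling. Adding a single vertex can raise this quantity from 2 to $n-1$, and their algorithm may then err almost everywhere. We give a deterministic, near-linear time algorithm that keeps their bound exactly and also makes $O((k+1)D)$ mistakes for every set of $k$ vertices. Here $D$ is $k$ plus the merging degree left after deleting those vertices, with each cluster counting at least one. A second algorithm handles noisy and real-valued labels, and competes with every partition of the graph into connected sets. Lower bounds for randomized learners show that both guarantees are optimal up to constant factors. In particular, one flipped label raises the optimal number of mistakes from linear to quadratic in the merging degree.

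*Keywords:* online learning, graph prediction, graph exploration, outliers

## 1. Introduction

Most algorithms for predicting vertex labels online are given the whole graph at the start. Cesa-Bianchi, Gentile and Vitale [3] proposed a model in which the graph has to be discovered. The learner points to a vertex it has already seen, an adversary returns a new neighbor of that vertex, and the learner predicts the neighbor's label. Their main theorem states that the Clustered Graph Algorithm (CGA) makes at most $\delta(y)$ mistakes on a binary labeling $y$. The *merging degree* $\delta(y)$ charges each uniformly labeled cluster the size of the smaller of its two borders.

The model is motivated by advertising in a social network whose members are reached through their acquaintances. Such a network usually contains a few accounts, such as celebrities or spammers, whose links say nothing about shared tastes. One such account can make both borders of every cluster large. The bound then becomes useless, however well clustered the rest of the network is. We would like a guarantee that depends on the rest of the network, without being told which accounts to ignore.

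Our results are as follows. We give a deterministic algorithm whose number $m$ of mistakes satisfies

$$m\le\min\Big\{\delta(y),\ \min_{Z\subseteq V}\,50\,(|Z|+1)\,D_Z\Big\},$$

where $D_Z$ is $|Z|$ plus the merging degree of $G-Z$, with each cluster counting at least one (Theorem 1). This bound is never worse than that of [3], and it can be constant when $\delta(y)=n-1$. No learner can improve on the product $(|Z|+1)D_Z$ by more than a constant factor (Theorem 2).

For real labels, the analysis of [3] applies only to a restricted family of partitions, called regular, and that paper asks whether more general clusterings can be handled efficiently. We answer this for all partitions into connected sets and all bounded metric losses, also allowing label noise (Theorem 3). For binary labelings within Hamming distance $\eta\ge1$ of a labeling with merging degree at most $\Delta$, the optimal number of mistakes turns out to be $\Theta(\Delta(\Delta+\eta))$ (Theorem 4). A single algorithm attains all these rates (Corollary 1).

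Section 2 recalls the protocol and Section 3 defines our regularity measure. Section 4 shows how CGA can fail and presents the main algorithm. Section 5 contains the loss bounds, Section 6 the running times, and Section 7 some open questions.

### 1.1. Related work

The closest work is [3], and we know of no later improvement of its bounds in this protocol. Our main algorithm is a particular way of making the choices that CGA leaves free, and our proof of $m\le\delta(y)$ is a shortened form of the alternation argument of [3]. The new ingredient is a two-stamp selection rule that recognizes outliers without knowing their number.

For known graphs, mistake bounds are usually stated in terms of the cutsize or its resistance-weighted version [4, 6]. Sokolov et al. [10] let the learner choose the next vertex of a known graph. They obtain bounds for nearly convex clusters, and a bound in terms of the total number of border vertices. Choo et al. [5] maximize reward under a frontier constraint when labels are stochastic. Bressan et al. [2] use label queries to find corrupted vertices in a given graph. None of these models lets an adversary choose which neighbor of a selected vertex is revealed.

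We borrow several standard ideas. Our first stamp implements the least-recently-used rule from paging [9]. Our second algorithm balances accumulated costs, as in [8], and predicts each vertex from its previous sibling, in the spirit of the tree linearization of [6]. Combining online algorithms according to their costs is studied in [1]. The counting step in our lower bounds is the one used to hide the best arm of a bandit from the learner with a limited corruption budget; see, e.g., [11].

## 2. The exploration protocol

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, and let $y:V\to\mathcal Y$ be a labeling. Initially only one vertex $i_0$ is *visited*, and the learner knows its label. A visited vertex is **open** if it has an unvisited neighbor, and **closed** otherwise. At the start of each step the learner knows which vertices are open. For $t=1,\dots,n-1$:

1. The learner **expands** an open vertex $q_t$.
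2. The adversary selects an unvisited neighbor $i_t$ of $q_t$ and reveals the edges from $i_t$ to visited vertices.
3. The learner predicts $\widehat y_t$, observes $y(i_t)$ and pays $\ell(\widehat y_t,y(i_t))$. Vertex $i_t$ is now visited.

We write $L$ for the cumulative loss, and $m$ for the number of mistakes when $\ell$ is the zero-one loss. A vertex set is *connected* if it induces a connected subgraph.

**Fact 1.** *Suppose a connected set $C$ contains a visited vertex $v$ and an unvisited vertex. Then a path of visited vertices of $C$ leads from $v$ to an open vertex.*

Indeed, follow a path in $C$ from $v$ towards an unvisited vertex, and stop just before the first unvisited one.

## 3. Decompositions and their defect

We first recall the definitions of [3]. The *inner border* $\underline{\partial C}$ of a set $C$ consists of the vertices of $C$ with a neighbor outside $C$. The *outer border* $\overline{\partial C}$ consists of the vertices outside $C$ with a neighbor in $C$. The merging degrees of a set and of a partition are

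$$\delta(C)=\min\{|\underline{\partial C}|,|\overline{\partial C}|\},\qquad \delta(\mathcal P)=\sum_{C\in\mathcal P}\delta(C).$$

The **clusters** of $y$ are the maximal connected sets on which $y$ is constant, and $\delta(y)$ is the merging degree of the partition into clusters. We write $\delta_{G-Z}$ when borders are computed in $G-Z$.

A **decomposition** $(Z,\mathcal P)$ consists of a set $Z\subseteq V$ of *outliers* and a partition $\mathcal P$ of $V\setminus Z$ into connected, uniformly labeled *pieces*. Its **size** and its **defect** are

$$D=|Z|+\sum_{C\in\mathcal P}\max\{1,\delta_{G-Z}(C)\},\qquad k=|Z|+\tau .$$

Here $\tau$ is the least number of vertices covering all edges of $G-Z$ that join two different pieces with the same label.

The main case is when $\mathcal P$ consists of the clusters of $G-Z$. Then $\tau=0$, $k=|Z|$, and $D$ is the quantity $D_Z$ of the introduction. Allowing $\tau>0$ also lets us split a cluster into several pieces. Every piece has to count at least one, as a randomly labeled star with its center deleted shows.

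The next definitions apply to any partition $\mathcal P$ of $V\setminus Z$, with borders taken in $G-Z$. Call a piece $C$, and each of its vertices, **low** if $|\overline{\partial C}|\le|\underline{\partial C}|$, and **high** otherwise. Outliers are neither low nor high. Let

$$S=Z\ \cup\bigcup_{C\text{ low}}\overline{\partial C}\ \cup\bigcup_{C\text{ high}}\underline{\partial C}.$$

**Fact 2.** *We have $|S|\le|Z|+\sum_C\delta_{G-Z}(C)$. If an edge $(q,i)$ of $G-Z$ joins different pieces and $i\notin S$, then $i$ is low, $q$ is high, and $q\in S$.*

The size bound is immediate. If $q$ were low or $i$ were high, then $i$ would belong to $S$. So $q$ is high, and it lies in the inner border of its piece.

It follows that $S\setminus Z$ covers all edges between different pieces. Every decomposition therefore satisfies $k\le|S|\le D$.

## 4. Arbitrary vs. stamped choices and the Robust Clustered Graph Algorithm

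The **sub-cluster** of a visited vertex $v$ is its connected component among the visited vertices with label $y(v)$. Under the zero-one loss, CGA expands an arbitrary open vertex in the sub-cluster of the last visited vertex, if there is one, and predicts $y(q_t)$.

This arbitrary choice can be costly. Take a triangle with positive vertices $a,z$ and a negative vertex $b$. Add $T$ positive vertices adjacent to $a,b,z$, and $T$ negative vertices adjacent to $b,z$. Then $n=2T+3$ and $\delta(y)=n-1$. In $G-z$, the set $\{b\}$ is the smaller border of both clusters, so $Z=\{z\}$ gives $k=1$ and $D=3$.

Start CGA at $z$, with ties broken in favor of $z$. The adversary reveals $a$ and then $b$. After that it answers each expansion of $b$ with a positive vertex and each expansion of $z$ with a negative one. CGA alternates between $b$ and $z$ and makes $n-2$ mistakes. By Theorem 1, the algorithm below makes at most 300, whatever $n$ is.

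Our algorithm, RCGA (Robust CGA), maintains an **anchor** $x$, initially $i_0$, and a set of **marked** vertices, initially empty. Marks are never removed. Each vertex $v$ also has two **stamps** $\alpha(v)$ and $\beta(v)$, initially 0. Let $K$ be the current sub-cluster of $x$. At each step, RCGA applies the first of these rules that is possible.

- **R1.** If $K$ contains an open unmarked vertex, expand such a vertex.
- **R2.** If $x$ is open, expand $x$.
- **R3.** Make a *move*, which places the anchor on an open vertex, and expand that vertex.

The prediction is $y(q_t)$. After a mistake, RCGA marks $q_t$ and sets $x\leftarrow i_t$.

Moves are numbered $j=1,2,\dots$. Let $x_j$ and $K_j$ be the anchor and its sub-cluster when move $j$ begins. Define:

- $X_j$, the connected component of $x_j$ among the unmarked vertices of $K_j$, with $X_j=\emptyset$ if $x_j$ is marked;
- $A_j$, the set of open vertices of $K_j$ adjacent to $X_j$.

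If this leaves $A_j$ empty, let $A_j$ instead consist of one open vertex, taken from $K_j$ if possible. When $K_j$ has no open vertex, the move is called a **jump**. Move $j$ then performs three operations.

1. If $j>1$, set $\beta(h_{j-1})\leftarrow\max\{\beta(h_{j-1}),\ \min_{v\in A_j}\alpha(v)\}$, where $h_{j-1}$ is the vertex chosen by the previous move.
2. Choose $h_j\in A_j$ minimizing $\beta$ if $3$ divides $j$, and minimizing $\alpha$ otherwise.
3. Set $\alpha(h_j)\leftarrow j$ and $x\leftarrow h_j$.

Thus $\alpha(v)$ records when $v$ was last chosen. A large $\beta(v)$ records that choosing $v$ led only to candidates which had all been chosen recently. The analysis shows that this is evidence that $v$ is an outlier.

## 5. Analysis

We begin with the zero-one loss and an arbitrary label set. The following lemma says that each move computes its candidates from a new region of the graph.

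**Lemma 1.** *At move $j$, all vertices of $X_j$ are closed. If $j'<j$, then $X_j\cap K_{j'}=\emptyset$. In particular, the sets $X_j$ are pairwise disjoint.*

*Proof.* The first claim holds because R1 does not apply. For the second, assume $X_j\ne\emptyset$, and let $U$ be the set of unmarked vertices of $K_{j'}$ at move $j'$. These vertices are closed at that time. So every equally labeled neighbor of a vertex of $U$ lies in $K_{j'}$, and is either in $U$ or marked. Hence, if $X_j$ meets $K_{j'}$, then $X_j\subseteq U$.

However, $x_j$ is either $h_{j-1}$ or a vertex visited after move $j-1$. In neither case was it closed at move $j'$. Thus $x_j\in X_j\setminus U$. □

**Theorem 1.** *For every connected labeled graph and every adversary, RCGA makes $m\le\delta(y)$ mistakes. Moreover, for every decomposition with defect $k$ and size $D$,*

$$m\le 50\,(k+1)\,D .$$

The idea behind the second bound is that only $O(D)$ moves are exceptional. Between exceptional moves no low vertex is chosen, except possibly at the very end. Yet choosing any non-outlier makes some low vertex a candidate at the next move. Therefore, if all candidates have been chosen since the last exceptional move, the previous choice was an outlier. The stamps exploit this although the algorithm cannot tell which moves are exceptional.

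*Proof of Theorem 1.* A step is a mistake exactly when $q_t$ and $i_t$ lie in different clusters.

**The first bound.** Fix a cluster $C$, and let $t_1<\dots<t_p$ be the mistaken steps with $i_t\in C$. These steps visit distinct vertices of $\underline{\partial C}$, so $p\le|\underline{\partial C}|$.

Let $l<p$. After step $t_l$ the anchor is in $C$, and $C$ has an unvisited vertex until step $t_{l+1}$. By Fact 1, no jump occurs before the next mistake, so that mistake is made by expanding a vertex of $C$. It visits a new vertex of $\overline{\partial C}$ between steps $t_l$ and $t_{l+1}$. These $p-1$ vertices and $q_{t_1}$ are distinct members of $\overline{\partial C}$. Hence $p\le\delta(C)$, and summing over clusters gives $m\le\delta(y)$.

**Reduction to counting moves.** Fix a decomposition $(Z,\mathcal P)$ and its set $S$. Let $Y$ be the union of $Z$ and a cover attaining $\tau$, so that $|Y|=k\le D$. Let $M$ be the set of vertices that are ever marked. If a vertex $q_t\notin S$ is marked at step $t$, then $i_t\in S$, either because $i_t\in Z$ or by Fact 2. Hence $|M|\le2|S|\le2D$.

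A marked vertex is expanded only when it is the anchor, and it becomes the anchor only through a move. The next mistake transfers the anchor to a new, unmarked vertex. So each move accounts for at most one mistake made from an already marked vertex. Every other mistake creates a new mark. If $J$ is the number of moves, then

$$m\le 2D+J. \tag{1}$$

**Exceptional moves.** Call move $j$ *exceptional* if one of the following holds, and *ordinary* otherwise.

- **(E1)** $j=1$, or move $j-1$ is a jump.
- **(E2)** A new mark is created between moves $j-1$ and $j$.
- **(E3)** Some marked vertex is a closed vertex of $K_j$, and was not a closed vertex of $K_{j'}$ at any move $j'<j$.
- **(E4)** $X_j$ meets $S\cup Y$.
- **(E5)** $X_j$ is a piece of $\mathcal P$.

At a jump, $K_j$ is an entire cluster with all its vertices closed, and the anchor never returns to it. Different jumps therefore leave different clusters, and the last jump enters yet another one. There are at most $|\mathcal P|+|Z|\le D$ clusters, so (E1) holds at most $D$ times. Each of (E2) and (E3) holds at most $|M|\le 2D$ times. By Lemma 1, (E4) holds at most $|S\cup Y|\le2D$ times and (E5) at most $D$ times. In total there are at most $8D$ exceptional moves.

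**Ordinary moves.** We claim that every ordinary move $j$ has these properties:

- **(a)** $h_{j-1}$ is not low.
- **(b)** $A_j$ contains a vertex outside $Z$.
- **(c)** If $h_{j-1}\notin Z$, then $A_j$ contains a low vertex, and every vertex of $A_j$ is low or belongs to $Y$.

Since (E1) fails, $h_{j-1}$ was an open vertex of $K_{j-1}$, and so it was marked. If no mistake occurred between the two moves, then $x_j=h_{j-1}$ would witness (E3). So there was a mistake. Since (E2) fails, there was exactly one, and it was made from $h_{j-1}$. Hence $x_j$ is an unmarked neighbor of $h_{j-1}$ with a different label, and $x_j\in X_j$.

Since (E4) fails, $x_j$ belongs to some piece $C$. By the definition of $Y$, an equally labeled neighbor of a vertex of $C\setminus Y$ lies in $C\cup Y$. As $X_j$ is connected and avoids $Y$, we get $X_j\subseteq C$. Moreover, all equally labeled neighbors of $X_j$ lie in $C\cup Y$.

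Since (E5) fails and $C$ is connected, some $v\in C\setminus X_j$ has a neighbor $w\in X_j$. As $w$ is closed, $v$ is visited. Thus $v\in K_j$, and $v$ is marked because $v\notin X_j$. Suppose $v$ were closed. Since (E3) fails, it was then a closed vertex of $K_{j'}$ for some $j'<j$. This gives $w\in K_{j'}$, contradicting Lemma 1. So $v$ is open, and

$$v\in A_j\cap C,\qquad A_j\subseteq C\cup Y .$$

This proves (b). If $h_{j-1}\in Z$, then (a) and (c) are trivial. Otherwise the edge $(h_{j-1},x_j)$ joins different pieces and $x_j\notin S$. By Fact 2, $h_{j-1}$ is high and $C$ is low, which gives (a) and (c).

**Runs of ordinary moves.** Suppose that moves $j_0+1,\dots,j_1$ are all ordinary. Call a vertex *fresh* if its $\alpha$-stamp is at most $j_0$, and *convicted* if its $\beta$-stamp exceeds $j_0$. Just after move $j_0$, all vertices are fresh and none is convicted. Stamps never decrease, so a vertex loses freshness at most once and becomes convicted at most once.

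Consider the moves in $I=\{j_0+1,\dots,j_1-1\}$. By (a), none of them chooses a low vertex, so low vertices stay fresh throughout. Move $j\in I$ can convict only $h_{j-1}$, and does so exactly when $A_j$ has no fresh vertex. By (c), only vertices of $Z$ are convicted.

A *block* is a triple $j,j+1,j+2$ in $I$ with $j$ divisible by 3. We show that in each block either a vertex of $Z$ becomes convicted or a vertex of $Y$ loses freshness. By (b), $A_j$ has an unconvicted vertex. Move $j$ minimizes $\beta$, so $h_j$ is unconvicted when chosen. Moves $j+1$ and $j+2$ minimize $\alpha$, so they choose a fresh candidate whenever there is one.

*Case 1.* $A_{j+1}$ has no fresh vertex. Then $h_j$ becomes convicted.

*Case 2.* $A_{j+1}$ has a fresh vertex and $h_{j+1}\in Z$. Then $h_{j+1}\in Y$ loses freshness.

*Case 3.* $A_{j+1}$ has a fresh vertex and $h_{j+1}\notin Z$. By (c), $A_{j+2}$ contains a low vertex, which is fresh. So $h_{j+2}$ is fresh when chosen, and loses freshness. It is not low, so by (c) it belongs to $Y$.

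Thus $I$ contains at most $|Z|+|Y|\le2k$ blocks. Any $6k+5$ consecutive integers contain $2k+1$ blocks. Hence $|I|\le6k+4$, and the run has at most $6k+5$ moves.

The first move is exceptional, so $J\le8D(6k+6)$. By (1), $m\le2D+48(k+1)D\le50(k+1)D$. □

We next show that the product of defect and size is unavoidable. Both of our lower bounds use the following random instance with labels in $\{-1,+1\}$.

Fix integers $N\ge1$ and $R\ge0$ with $N(R+1)\ge2$, and let $T=\lfloor N(R+1)/2\rfloor$. The graph has a clique of *hubs* with fixed labels. The clique contains $i_0$ and is made of one or two groups of $N$ hubs. Two sets of hubs $H_+$ and $H_-$ are also fixed.

Each hub owns a list of $T+1$ *items*. An item with label $\sigma$ consists of two adjacent vertices labeled $\sigma$, an *entry* and a *tail*. The entry is also adjacent to the owner, and the tail to every hub in $H_\sigma$. There are no other edges.

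Draw all item labels independently and uniformly. Then, independently, pick one *special* hub uniformly from each group. Overwrite the labels of its items beyond position $R$ with a prescribed value, adjusting the edges of their tails accordingly.

When a hub is expanded, the adversary returns an unvisited hub if there is one, and otherwise the first unvisited entry of that hub's list, if any. All remaining choices follow a fixed order on the vertices.

**Lemma 2.** *Every learner, even a randomized one, makes at least $N(R+1)/12$ expected mistakes on this random instance.*

*Proof.* Consider first the *null run*, in which no label is overwritten. Stop it when the label of the $T$-th entry is revealed. All hubs are visited before any item. Until the run stops, each hub has an unvisited entry, so all hubs are open and expanding a hub never returns a tail.

Each entry is therefore reached from its owner, and the edge to the owner is the only one revealed. At prediction time, the learner's view depends only on the labels of items whose entries were visited earlier. So the number $m_0$ of mistakes on these $T$ entries satisfies $\mathbb E[m_0]\ge T/2$.

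Call a hub *deep* if the null run visits more than $R$ of its entries. At most $T/(R+1)\le N/2$ hubs are deep. Each hub is special with probability $1/N$, independently of the null run. Conditionally on that run, with probability at least $1/2$ no special hub is deep. In that event the real run, using the same random bits, agrees with the null run until the latter stops. Hence $\mathbb E[m]\ge\mathbb E[m_0]/2\ge T/4\ge N(R+1)/12$. □

**Theorem 2.** *Let $D\ge8$ and $0\le k\le D$ be integers. For every randomized learner there are a binary labeled graph and an adversary such that $\mathbb E[m]\ge(k+1)D/384$, while the graph has a decomposition with $\tau=0$, defect at most $k$ and size at most $D$.*

*Proof of Theorem 2.* Set $N=\lfloor k/4\rfloor+1$ and $R+1=\lfloor D/4\rfloor$. Use two groups, $H_+$ and $H_-$, where the hubs in $H_\sigma$ have label $\sigma$. The special hub $a_\sigma\in H_\sigma$ has its items beyond position $R$ labeled $\sigma$.

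Let $Z$ be the set of nonspecial hubs, so that $|Z|=2(N-1)\le k/2$. Every item labeled $\sigma$ is attached to $a_\sigma$ through its tail. Thus $G-Z$ has exactly two clusters, $C_+$ and $C_-$. The outer border of $C_\sigma$ in $G-Z$ consists of $a_{-\sigma}$ and at most $R$ entries owned by $a_\sigma$. The decomposition therefore has size at most $k/2+2(R+1)\le D$.

Since $N\ge(k+1)/4$ and $R+1\ge D/8$, Lemma 2 gives the bound on average over the instance, and hence for some fixed instance. □

We now turn to general labels and to noise. Assume that $\ell$ is a metric on $\mathcal Y$ with values in $[0,1]$. Examples are the zero-one loss and the absolute loss on $[0,1]$.

The algorithm BALANCE gives each visited vertex $q$ a *load*, initially 0, and a *guess*, initially $y(q)$. At each step it expands an open vertex $q_t$ of least load and predicts the guess of $q_t$. It then adds the loss to the load of $q_t$ and replaces the guess of $q_t$ by $y(i_t)$.

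For a reference labeling $u:V\to\mathcal Y$ and a connected set $C$, let $\varepsilon_u(C)$ be the maximum weight of a spanning tree of $C$, where edge $(v,w)$ has weight $\ell(u(v),u(w))$. For $u=y$ this is the intra-cluster term of [3]. Given an ordered partition of $V$, call a vertex **exposed** if it has a neighbor in an earlier piece.

**Theorem 3.** *Let $u$ be any labeling. Let $\mathcal P=(C_1,\dots,C_r)$ be any ordered partition of $V$ into connected sets, with $s$ exposed vertices. Put $\eta=\sum_v\ell(y(v),u(v))$ and $\varepsilon=\sum_{C\in\mathcal P}\varepsilon_u(C)$. Against every adversary, BALANCE satisfies*

$$L\le(s+1)\big(4s+2(r-1)+2\varepsilon+3\eta\big). \tag{2}$$

*In particular, for every partition $\mathcal P$ of $V$ into connected sets,*

$$L\le\big(\delta(\mathcal P)+1\big)\big(6\,\delta(\mathcal P)+2\varepsilon+3\eta\big). \tag{3}$$

**Remark 1.** The bound of [3] for general labels is linear in $\delta(\mathcal P)$, but holds only for regular partitions. The quadratic dependence in (3) is necessary once regularity is dropped, even if $\varepsilon=\eta=0$. To see this, take $k=D$ in the proof of Theorem 2 and turn each outlier into a singleton piece. The resulting partition of $V$ has $\delta(\mathcal P)\le3|Z|+2(R+1)\le2D$, while $\mathbb E[m]\ge D^2/384$.

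*Proof of Theorem 3.* Call step $t$

- *internal* if $q_t$ and $i_t$ are in the same piece;
- *backward* if the piece of $i_t$ precedes that of $q_t$ and already contains a visited vertex;
- *paid* otherwise.

A paid step visits either an exposed vertex or the first visited vertex of some piece. So there are at most $s+r-1$ paid steps.

Let $t^-$ be the previous expansion of $q_t$, if there is one. The prediction at step $t$ is $y(p_t)$, where $p_t=i_{t^-}$, or $p_t=q_t$ if $t^-$ does not exist. Call $t$ *tainted* if $t$ or $t^-$ is backward.

We first bound the loss on untainted steps. For at most $2(s+r-1)$ steps, $t$ or $t^-$ is paid. At each remaining untainted step, the vertices $p_t,q_t,i_t$ lie in one piece, and the loss is at most

$$\ell(y(p_t),u(p_t))+\ell(u(p_t),u(q_t))+\ell(u(q_t),u(i_t))+\ell(u(i_t),y(i_t)).$$

A vertex occurs at most once as $i_t$ and at most twice as $p_t$, so the first and last terms sum to at most $3\eta$. Within each piece, the edges of internal steps form a forest, which extends to a spanning tree of the piece. Each such edge occurs at most twice in the middle terms, so these sum to at most $2\varepsilon$. Writing $b(q)$ for the total loss on untainted expansions of $q$, we obtain

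$$\sum_q b(q)\le B,\qquad\text{where } B=2(s+r-1)+2\varepsilon+3\eta .$$

Let $W(q)$ be the final load of $q$. If no expansion of $q$ is backward, then $W(q)=b(q)$. Otherwise $q$ is exposed. Let $t$ be its last backward expansion. Just before step $t$, the piece of $i_t$ contains an open vertex $q'$, by Fact 1. Since $q$ was preferred to $q'$, its load at that time was at most $W(q')$. From step $t$ on, at most two expansions of $q$ are tainted. Hence

$$W(q)\le W(q')+2+b(q).$$

The piece of $q'$ strictly precedes that of $q$. Iterating the inequality thus gives a chain of distinct vertices, ending at one with no backward expansion. All the others in the chain are exposed, so $W(q)\le2s+B$. At most $s$ vertices have a backward expansion. Therefore

$$L=\sum_qW(q)\le B+s(2s+B)\le(s+1)(2s+B),$$

which is (2).

For (3), take $Z=\emptyset$ and list the low pieces before the high ones. By Fact 2 every exposed vertex lies in $S$, so $s\le\delta(\mathcal P)$. If $r\ge2$, then every piece has $\delta(C)\ge1$ because $G$ is connected. So $r-1\le\delta(\mathcal P)$ in all cases. □

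For the zero-one loss, taking $\mathcal P$ to be the clusters of $u$ gives

$$m\le(\delta(u)+1)(6\delta(u)+3\eta),$$

where $\eta$ is the Hamming distance between $y$ and $u$. This is tight as soon as one label may be flipped.

**Theorem 4.** *Let $\Delta\ge4$ and $\eta\ge1$ be integers. For every randomized learner there are a graph, a binary labeling $y$ and an adversary such that $\mathbb E[m]\ge\Delta(\Delta+\eta)/384$, while $y$ differs on at most $\eta$ vertices from a labeling $u$ with $\delta(u)\le\Delta$.*

*Proof of Theorem 4.* Set $R_1=\lfloor\Delta/4\rfloor$, $R_2=\lfloor(\eta-1)/2\rfloor$, $R=R_1+R_2$ and $N=R_1+1$. Use one group of hubs, all negative. Let $H_+$ contain all hubs, and let $H_-=\emptyset$. The special hub $a$ has positive items beyond position $R$.

Define $u$ on the same graph by giving the positive label to $a$ and to its items in positions $R_1+1,\dots,R$. This changes at most $1+2R_2\le\eta$ labels. The clusters of $u$ are:

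- the hub $a$ with all items that are positive under $u$, whose outer border has size at most $N-1+R_1$;
- the other hubs with their negative items, whose inner border has size $N-1$;
- at most $R_1$ negative items owned by $a$, each with an inner border of size one.

Thus $\delta(u)\le2(N-1)+2R_1\le\Delta$. Since $N\ge\Delta/4$ and $R+1\ge(\Delta+\eta)/8$, Lemma 2 completes the proof. □

**Remark 2.** The quadratic cost comes from not knowing the graph. Suppose $u$ is binary with $\delta(u)\le\Delta$, and order its clusters as in the proof of (3). Record one vertex and the label of each cluster, and record the exposed vertices with their cluster indices. Each cluster is the component of its recorded vertex after deleting the earlier clusters and the exposed vertices of later ones. So these data determine $u$.

A known graph therefore admits only $n^{O(\Delta+\eta)}$ labelings $y$ of the kind in Theorem 4. The halving algorithm [7] makes at most $\log_2|\mathcal H|$ mistakes on a finite class $\mathcal H$ containing the target, which here is $O((\Delta+\eta)\log n)$. For $\eta=1$ the graphs of Theorem 4 have size polynomial in $\Delta$. This gives $O(\Delta\log\Delta)$ mistakes when the graph is known, against $\Omega(\Delta^2)$ when it must be explored.

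Finally, the guarantees can be combined.

**Lemma 3.** *Let $0<\gamma\le1$ and let the loss take values in $[0,1]$. Any two deterministic learners can be combined into one with*

$$L\le\min\{(1+\gamma)L_1,\ (1+1/\gamma)(L_2+1)\},$$

*where $L_a$ is the largest loss of learner $a$ on $(G,y,i_0)$ over all adversaries.*

*Proof.* Run a copy of each learner. Copy $a$ has its own set $U_a$ of visited vertices, contained in the real one, and a charge $c_a$, initially 0. A vertex of $U_a$ is open for the copy exactly when it is really open or has a really visited neighbor outside $U_a$. This information is available to us.

Advance copy 2 if $c_2+1\le\gamma c_1$, and copy 1 otherwise. Suppose copy $a$ is advanced and expands $q$. If $q$ has a really visited neighbor outside $U_a$, simulate a step with that neighbor at no cost. Otherwise expand $q$ in the real graph, use the copy's prediction, and add the loss to $c_a$.

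Every advance enlarges some $U_a$, so the process terminates. Each copy sees a prefix of a legal run, so $c_a\le L_a$. The schedule maintains $c_2\le\gamma c_1$ and $c_1\le1+(c_2+1)/\gamma$. Both bounds follow from $L=c_1+c_2$. □

**Corollary 1.** *For each $0<\gamma\le1$ there is a deterministic learner with the following guarantee under the zero-one loss. For every decomposition with defect $k$ and size $D$, and every labeling $u$ at Hamming distance $\eta$ from $y$,*

$$m\le\min\Big\{(1+\gamma)\,\delta(y),\ \ 100\,(k+1)D,\ \ \tfrac2\gamma\big(1+(\delta(u)+1)(6\delta(u)+3\eta)\big)\Big\}.$$

This follows by applying Lemma 3 to RCGA and BALANCE. Applying it to CGA and BALANCE instead preserves the bound of [3] for real labels, under a metric loss bounded by 1, up to the factor $1+\gamma$. It also gives (3) up to a factor $O(1/\gamma)$ and an additive $O(1/\gamma)$.

**Remark 3.** For deterministic learners, the factor $1+\gamma$ cannot be replaced by an additive constant. Suppose a learner always satisfies $m\le\delta(y)+c$. Start it at the positive center of a star, and label every leaf against its prediction. Then $m=n-1$, while $\delta(y)$ is at most one plus the number of negative leaves. So at most $c+1$ leaves are positive. The learner thus makes $n-1$ mistakes on a labeling within distance $c+2$ of a constant one.

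## 6. Computational complexity

Assume that a vertex record can be accessed, and its openness tested, in $O(\log n)$ time.

RCGA stores the sub-clusters in a union-find structure. Each sub-cluster carries two linked lists, one for finding an open vertex and one for finding an open unmarked vertex. The lists are concatenated when sub-clusters merge. An entry that no longer qualifies is discarded when it reaches the front of its list. It can never qualify again, so this happens at most twice per vertex.

A move finds $X_j$ and $A_j$, and the minima of the stamps over $A_j$, by scanning the edges incident to $X_j$. By Lemma 1, each edge is scanned at most twice over all moves. The total time is therefore $O(|E|\log n)$, the same as for the binary version of CGA. The space is $O(|E|)$, whereas CGA needs only $O(n)$.

BALANCE ignores the revealed edges and needs only a priority queue of loads. It runs in $O(n\log n)$ time and $O(n)$ space.

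## 7. Conclusions and open questions

The merging degree bound can be made robust to outliers at no cost in its constant or in asymptotic running time. With defect $k$ and size $D$, the optimal number of mistakes is $\Theta((k+1)D)$. Label noise behaves differently: a single flip already makes the optimal rate quadratic.

We have not optimized the constants in Theorems 1 and 2, and we do not know whether Theorem 1 can be achieved in $O(n)$ space. For real labels, Theorem 3 accommodates outliers by placing them last as singleton pieces, but its multiplier is the number of exposed vertices. It remains open whether a multiplier $O(|Z|+1)$ is possible when the partition of $G-Z$ is regular in the sense of [3].
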